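# Approximating the additively smoothed ratio under a seed budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *ASR*-Maximization problem of Chen, Loukides, Pissis and Chan asks for at most $k$ seeds among the $n$ non-vulnerable users of a social network, under the Independent Cascade model. The objective is the ratio of the expected numbers of influenced non-vulnerable and vulnerable users, after a constant $c>0$ is added to both. The known guarantee degrades linearly with the number of vulnerable users, and the best single seed is a $k$-approximation. We give a randomized algorithm for arbitrary networks that runs in time polynomial in the input size and $1/c$. If $k\le n^{\kappa}$ for a fixed $\kappa\in(0,1]$, its approximation ratio is $O(n^{\kappa-\kappa^2/4+\varepsilon})$, for any fixed $\varepsilon>0$. For sufficiently small $\kappa$, the exponent improves to $\kappa-\kappa^2+O(\kappa^3\ln(1/\kappa))$. Under the Hypergraph Dense versus Random conjecture, no exponent below $\kappa-\kappa^2$ is achievable in polynomial time for $\kappa\le 1/2$. If all edge probabilities are 0 or 1, the same bounds hold with the number of vulnerable users in place of $k$.

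**Keywords:** Influence maximization, Vulnerable nodes, Approximation algorithms, Log-density

## 1. Introduction

A viral marketing campaign starts from a few selected users, called *seeds*, and spreads along the edges of a social network [2]. Some of the users it reaches may be harmed by it. Chen et al. [1] therefore split the users into a non-vulnerable set $\mathcal N$ and a vulnerable set $\mathcal V$. They ask for a set $S\subseteq\mathcal N$ of at most $k$ seeds that maximizes the *additively smoothed ratio*

$$ASR(S,c)=\frac{\sigma_{\mathcal N}(S)+c}{\sigma_{\mathcal V}(S)+c},$$

where $\sigma_{\mathcal N}(S)$ and $\sigma_{\mathcal V}(S)$ are the expected numbers of influenced users of each kind. Their main result [1, Theorem 3] states that the output $S$ of their *SAS* algorithm satisfies

$$\mathbb E[ASR(S,c)]\ \ge\ \frac{\sigma_{\mathcal V}(S^*)+c}{|\mathcal V|+c}\cdot\Big(1-\frac1e\Big)\cdot ASR(S^*,c),\tag{1}$$

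where $S^*$ is an optimal seed-set. This bound allows the output to influence every vulnerable user. It is therefore weakest when the optimum influences few of them, which is the case that motivates the problem.

Let $n=|\mathcal N|$. Returning the best single seed gives approximation ratio $k$. Algorithms for related problems have ratios of order $\sqrt n$ [4] and $n^{1/3}$ [6], up to logarithmic factors. These do not improve on $k$ when the budget is small compared with the network, as is usual in viral marketing. To our knowledge, no ratio polynomially smaller than $k$ was known for $k\le n^{1/3}$.

**Contribution.** We obtain the following results. Throughout, $\kappa$ and $\varepsilon>0$ are fixed, and running times are polynomial in the input size and $1/c$.

*(1) Approximation Algorithm.* We design *NLS* (Nested Lists with Sampling), which retains (1) up to a constant factor. For arbitrary edge probabilities and $k\le n^\kappa$, its ratio is $O(n^{\kappa-\kappa^2/4+\varepsilon})$ for every $\kappa\in(0,1]$, and

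$$O\big(n^{\kappa-\kappa^2+O(\kappa^3\ln(1/\kappa))}\big)$$

for sufficiently small $\kappa$. As another example, the ratio is $O(n^{0.2025+\varepsilon})$ for $k\le n^{1/4}$. No assumption is made on degrees or on how many vulnerable users a seed reaches.

*(2) Dependence on the Number of Vulnerable Users.* If every edge probability is 0 or 1, the same ratios hold for any $k$, provided that $|\mathcal V|\le n^\kappa$. This improves the worst case of (1) by a polynomial factor. Moreover, suppose that the optimum of such a network influences at most $n^\tau$ vulnerable users, for a sufficiently small fixed $\tau$. Then we find a seed-set that attains a constant fraction of its non-vulnerable spread and influences $O(n^{\sqrt\tau+O(\tau\ln(1/\tau))})$ vulnerable users, however large $\mathcal V$ is.

*(3) Conditional Lower Bounds.* Under the Hypergraph Dense versus Random conjecture [7], the exponent $\kappa-\kappa^2$ cannot be beaten in either setting, for $\kappa\le1/2$. Thus, the exponent of *NLS* is conditionally optimal up to the term $O(\kappa^3\ln(1/\kappa))$. Under the same conjecture, the restriction on edge probabilities in (2) cannot be dropped.

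We do not remove this last term, and our explicit exponents are below $1/3$ only for $\kappa\le 2/5$. The running time is a polynomial of large degree, and we report no experiments.

**Paper organization.** Section 2 gives background, and Section 3 states the problem and three baselines. Section 4 proves the structural result behind our algorithms, which appear in Sections 5 and 6. Section 7 chooses the parameters, and Section 8 proves the lower bounds. Sections 9 and 10 contain related work and conclusions.

## 2. Preliminaries

### 2.1. Submodular functions

For a set function $f$, let $f(S\mid B)=f(B\cup S)-f(B)$. The function is *submodular* if $f(\{u\}\mid B)\ge f(\{u\}\mid B')$ whenever $B\subseteq B'$ and $u\notin B'$. Let $f$ be monotone submodular with $f(\varnothing)=0$. Then $f(\cdot\mid B)$ is subadditive, and $\min\{f,T\}$ is monotone submodular for every $T\ge0$. The *Greedy* algorithm finds a set of size at most $k$ whose value is at least $1-1/e$ times the best possible [3].

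### 2.2. Independent cascade model

The network is a directed graph $G$ with a probability on each edge. A *live graph* keeps each edge independently with its probability. A node is influenced by $S$ if it is reachable from $S$ in the live graph. The spreads $\sigma_{\mathcal N}$ and $\sigma_{\mathcal V}$ are monotone submodular [2], and $1\le\sigma_{\mathcal N}(S)\le n$ for nonempty $S\subseteq \mathcal N$. We call $G$ *deterministic* if every edge probability is 0 or 1.

### 2.3. Probabilistic tools

A sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. It is at least $2\mu$ with probability at most $e^{-\mu/3}$. We refer to both facts as the Chernoff bound.

We write $\log$ for the logarithm to base $n$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are taken to this base. We use the chain rule and the log-sum inequality [12].

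## 3. Problem definition and baselines

**Problem 1** (*ASR*-MAX [1]). *Given $G$, the partition of its nodes into $\mathcal N$ and $\mathcal V$, an integer $1\le k\le n$ and $c>0$, find $S\subseteq\mathcal N$ with $|S|\le k$ that maximizes $ASR(S,c)$.*

An algorithm has *ratio* $A$ if its output satisfies $ASR(S,c)\ge ASR(S^*,c)/A$ with probability at least $2/3$. This implies the same bound in expectation, up to a constant factor.

Let $\hat\sigma_{\mathcal N}$ and $\hat\sigma_{\mathcal V}$ be the empirical spreads over $\lceil64n(n+1+|\mathcal V|/c)\rceil$ independent live graphs. Call them *accurate* if, for every $S\subseteq\mathcal N$, the values $\hat\sigma_{\mathcal N}(S)$ and $\hat\sigma_{\mathcal V}(S)+c$ are within a factor 2 of $\sigma_{\mathcal N}(S)$ and $\sigma_{\mathcal V}(S)+c$. By the Chernoff bound, this fails with probability at most $4\cdot2^ne^{-8n}<0.01$. The function $\hat\sigma_{\mathcal N}$ is monotone submodular, with values in $[1,n]$ on nonempty sets.

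**Lemma 1.** *Suppose that the estimates are accurate.*

1. *The best seed-set of size at most 1 has ratio $k$.*
2. *Greedy, applied to $\hat\sigma_{\mathcal N}$, has ratio $O\big((|\mathcal V|+c)/(\sigma_{\mathcal V}(S^*)+c)\big)$.*
3. *If $\sigma_{\mathcal V}(S^*)=0$, then Greedy has ratio $O(1)$ when restricted to the nodes with no positive-probability path to $\mathcal V$.*

**Proof.** For (1), we may assume $S^*\neq\varnothing$. Then $\sigma_{\mathcal N}(S^*)+c\le\sum_{u\in S^*}(\sigma_{\mathcal N}(\{u\})+c)$, and $\sigma_{\mathcal V}(\{u\})\le\sigma_{\mathcal V}(S^*)$ for each $u\in S^*$. In (2) and (3), *Greedy* attains spread $\Omega(\sigma_{\mathcal N}(S^*))$. The denominator of its *ASR* is at most $|\mathcal V|+c$ in (2) and equals $c$ in (3). □

## 4. Exposure lists and their price

In Sections 4 and 5, each node $u\in\mathcal N$ has a finite set $\Gamma(u)$ of *exposures*, and $\Gamma(S)=\bigcup_{u\in S}\Gamma(u)$. In a deterministic network, $\Gamma(u)$ will be the set of vulnerable nodes that $u$ reaches. For $X\subseteq\mathcal N$, let $\deg_X(y)$ be the number of nodes of $X$ that have exposure $y$.

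We show that any set of nodes with few exposures can be covered cheaply by nested lists of exposures. The lists come from a family of polynomial size that does not depend on the set.

### 4.1. Schedules, lists and prices

**Definition 1.** Let $0=\lambda_0<\lambda_1<\dots<\lambda_m\le1$, and let $\Lambda_i=\lambda_1+\dots+\lambda_i$. Put

$$W_1=1,\qquad W_{i+1}=W_i\Big(1-\frac{\lambda_i}{1+\Lambda_{i-1}}\Big)\quad(i<m),\qquad w_i=W_i(\lambda_i-\lambda_{i-1}).$$

The sequence is a *$(b,\gamma)$-schedule* if $\sum_iw_i=b$ and $\lambda_i\sum_{l\ge i}w_l\le\gamma$ for every $i$.

Note that $0<b\le1$ and $\gamma>0$. A single threshold $\lambda$ is a $(\lambda,\lambda^2)$-schedule.

We call sets of nodes *containers* and sets of exposures *lists*. The family $\mathcal F_0$ consists of $\mathcal N$, its singletons, and the empty list. The family $\mathcal F_{d+1}$ consists of $\mathcal F_d$ and all sets of the forms

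- (F1) $R\cup\{y:\deg_X(y)\ge q\}$,
- (F2) $\{y\notin R:\deg_{X'}(y)\ge a\deg_X(y)\}$,
- (F3) $\{u\in X:|\Gamma(u)\setminus R|\le q\}$,
- (F4) $\{u\in X:|\Gamma(u)\cap R|\ge q\}$.

Here the containers $X,X'$ and the list $R$ belong to $\mathcal F_d$. The integer $q$ lies in $[0,n+1]$, and $a$ is an integer power of 2 in $[1/(2n),n]$. Since $|\mathcal F_{d+1}|=O(n|\mathcal F_d|^3)$, the family $\mathcal F_D$ can be built in polynomial time for every constant $D$.

**Definition 2.** Fix $D\ge1$. Let $\mathrm{price}_0(Q,R)$ be 0 if $\Gamma(Q)\subseteq R$, and $\infty$ otherwise. For $\ell\ge1$, let

$$\mathrm{price}_\ell(Q,R)=\min\sum_j\Big(|R_j\setminus R|+\mathrm{price}_{\ell-1}(Q_j,R_j)\Big).$$

The minimum is over all partitions of $Q$ into parts $Q_j$ and all choices of lists $R_j\in\mathcal F_D$ with $R_j\supseteq R$.

The price is subadditive over disjoint unions in $Q$.

### 4.2. A hierarchy of clusters

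Fix a $(b,\gamma)$-schedule and $\varepsilon>0$. Let $P\subseteq\mathcal N$ be nonempty, with $|\Gamma(P)|\le t$ and $1\le t\le n$. Let $\delta>0$ be a small constant with $1/\delta$ an integer, and put

$$s=n^{\varepsilon/2}(tn^\gamma)^{1/b},\qquad \Delta=s/|P|,\qquad\eta=n^\delta .$$

Define the constants $e_0=2/\delta+2$, $e_{m+1}=0$, and $e_i=2e_0+2+2e_{i+1}/\delta$ for $i=m,\dots,1$. Let $D=e_0+\sum_{i=1}^m(e_0+2e_i/\delta)$.

We build a tree of *clusters*, which is used only in the analysis. Each cluster has a node set $Q\subseteq P$, a container $X\supseteq Q$, a list $R$ and a depth $d$. It is either *open* or *closed*. The root is open, is at level 0, and has $(Q,X,R,d)=(P,\mathcal N,\varnothing,0)$.

Consider an open cluster $(Q^0,X^0,R^0,d^0)$ at level $i-1<m$. Initially its nodes are all unassigned. While at least half of them remain unassigned, we create a child at level $i$ in two steps.

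*Step 1 (finding a stable container).* Start with $Q$ equal to the set of unassigned nodes, $X=X^0$ and $d=d^0+e_0$. While some nonempty container $Z\subseteq X$ in $\mathcal F_{d+e_i}$ satisfies

$$\frac{|Q\cap Z|}{|Z|^{\lambda_i}}>\eta\,\frac{|Q|}{|X|^{\lambda_i}},$$

replace $(Q,X,d)$ by $(Q\cap Z,Z,d+e_i)$. Denote the final $Q$ by $\hat Q$, and mark its nodes as assigned.

*Step 2 (extending the list).* Start with $Q=\hat Q$, $R=R^0$ and $r=n$. Repeat the following round.

1. Set $Y=\{u\in X:|\Gamma(u)\setminus R|\le r\}$.
2. Add to $R$ every exposure $y$ with $\deg_Y(y)\ge r|X|/(\Delta|\hat Q|)$.
3. If at least half of the nodes $u\in Q$ have $|\Gamma(u)\setminus R|>r/\eta$, keep only these nodes in $Q$ and stop. The child is open.
4. Otherwise, keep only the other nodes and replace $r$ by $r/\eta$. If now $r<1$, stop. The child is closed.

An open child retains its final $Y$ and its *width* $r\in\{1,\eta,\eta^2,\dots,n\}$. We put $\psi(y)=\deg_Y(y)/|X|$. Let $K_1=2^{1/\delta+1}$.

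**Lemma 2.** *All lists of the tree belong to $\mathcal F_D$. Each child has $|Q|\ge|\hat Q|/K_1$ and $|R\setminus R^0|\le(1/\delta+1)\Delta|\hat Q|$. A closed child has $\Gamma(Q)\subseteq R$. An open child at level $i$ satisfies the following.*

- **(P1)** *$|Q|/|X|^{\lambda_i}\ge|Q^0|/(2K_1|X^0|^{\lambda_i})$.*
- **(P2)** *$Q\subseteq Y$. Every $u\in Y$ has $|\Gamma(u)\setminus R|\le r$, and every $u\in Q$ has $|\Gamma(u)\setminus R|>r/\eta$.*
- **(P3)** *$\psi(y)\le r/(\Delta|Q|)$ for every $y\notin R$.*
- **(P4)** *Let $Z\subseteq X$ be obtained by two of the operations (F1)–(F4) from the sets $Y,R$ of this cluster, those of one of its children, and $\mathcal F_0$. Then $|Q\cap Z|\le\eta K_1|Q|\,(|Z|/|X|)^{\lambda_i}$.*

**Proof.** The quantity $|Q|/|X|^{\lambda_i}$ lies in $[1/n,n]$, so Step 1 makes at most $2/\delta$ replacements. Step 2 has at most $1/\delta+1$ rounds. Each round uses one operation (F3) and one operation (F1), after rounding the thresholds, and keeps at least half of $Q$. This gives $Y,R\in\mathcal F_{d+e_0}\subseteq\mathcal F_D$, the bound on $|Q|$, and (P1).

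In every round we have $Q\subseteq Y$. In the first round this holds because $|\Gamma(u)|\le t\le n$ for $u\in P$, and in later rounds it follows from item 4. Before item 2, we have $\sum_{y\notin R}\deg_Y(y)\le r|X|$, so the round adds at most $\Delta|\hat Q|$ exposures. Properties (P2) and (P3), and the claim about closed children, follow from the stopping rules.

The sets $Y,R$ of a child of this cluster lie in $\mathcal F_{d+2e_0+2e_{i+1}/\delta}$. Hence the container $Z$ in (P4) lies in $\mathcal F_{d+e_i}$. Since Step 1 stopped, $|\hat Q\cap Z|\le\eta|\hat Q|(|Z|/|X|)^{\lambda_i}$, which implies (P4). □

### 4.3. Bounding the price

The children of an open cluster at a level below $m$ contain at least a $1/(2K_1)$ fraction of its nodes. Thus, the closed clusters and the open clusters of level $m$ together contain at least $|P|/(2K_1)^m$ nodes. The next lemma shows that at least half of this number lies in closed clusters.

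The idea is to take a random exposure that is missing from a list and to bound its entropy from below. The entropy cannot exceed $\log t$. We obtain one inequality per level, each involving the unknown widths, and the weights $W_i$ eliminate the widths.

**Lemma 3.** *If $\delta$ is small enough in terms of the schedule and $\varepsilon$, and $n$ is large enough in terms of these constants, then the open clusters of level $m$ contain fewer than $|P|/(2(2K_1)^m)$ nodes.*

**Proof.** Suppose otherwise. There are only constantly many sequences of widths. Hence there is a set $P^*$ of $\Omega(|P|)$ nodes in open clusters of level $m$, all of whose clusters at levels $1,\dots,m$ have the same widths $r_1,\dots,r_m$.

Draw $J$ uniformly from $P^*$. Let $C_i$ be the cluster of level $i$ that contains $J$, and give its data the subscript $i$. Put

$$p_i=\mathbb E\log|Q_i|,\qquad x_i=\mathbb E\log|X_i|,\qquad\rho_i=\log r_i\ge0 .$$

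Below, the constants in $O(\delta)$ depend only on $m$. For large $n$, this term absorbs the logarithm of any constant or of $O(\ln n)$.

Fix $j\in\{1,\dots,m\}$, and draw $y$ uniformly from $\Gamma(J)\setminus R_j$. For this choice of $j$, replace $C_{j+1}$ by a formal cluster with $Q=X=Y=\{J\}$, list $R_j$ and width $r_j$. For every $i\le j+1$ we have $J\in Y_i$ and $y\notin R_i$, so $\psi_i(y)>0$. Let $\xi_i=-\mathbb E\log\psi_i(y)$. In particular, $\xi_{j+1}=0$.

*The information in one level.* Fix $1\le i\le j$ and condition on $C_i=C$ and $C_{i+1}=C'$. Write $Q,X,Y,\psi$ for the data of $C$, use primes for $C'$, and let $\lambda=\lambda_i$. Let $\nu$ be the law of $y$ given $C$, and let $\nu'$ be its law given $C'$. Define

$$L_a=\{z\notin R':\deg_{Y'}(z)\ge a\deg_Y(z)\},\qquad Z_q=\{u\in Y:|\Gamma(u)\cap L_a|\ge q\}.$$

These sets arise from (F2) and (F4). For $q\ge1$, (P2) gives

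$$q|Z_q|\le\sum_{z\in L_a}\deg_Y(z)\le\frac1a\sum_{z\notin R'}\deg_{Y'}(z)\le\frac{r'|X'|}a .$$

Given $J=u$, the exposure $y$ is uniform on a subset of $\Gamma(u)$ whose size lies in $(r_j/\eta,\,r_j]$. Therefore

$$\Pr[y\in L_a\mid J=u]\le\frac\eta{r_j}\sum_{1\le q\le r_j}\mathbf 1[u\in Z_q].$$

Average this over $u\in Q\cap P^*$, and apply (P4). Since $\sum_{q\le r_j}q^{-\lambda}\le r_j^{1-\lambda}(1+\ln n)$, we obtain

$$\nu(L_a)\le\eta^2K_1(1+\ln n)\,\frac{|Q|}{|Q\cap P^*|}\left(\frac{r'|X'|}{a\,r_j|X|}\right)^{\lambda}.\tag{2}$$

For $y$ in the support of $\nu'$, both $\deg_{Y}(y)$ and $\deg_{Y'}(y)$ lie in $[1,n]$. Let $a(y)$ be the largest power of 2 that is at most $\deg_{Y'}(y)/\deg_Y(y)$. Then $a(y)$ is an allowed parameter in (F2), $y\in L_{a(y)}$, and

$$\frac{|X'|}{a(y)|X|}\le\frac{2\psi(y)}{\psi'(y)} .$$

Partition the support of $\nu'$ according to the $O(\ln n)$ values of $a(y)$. The log-sum inequality and (2) give

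$$
\begin{aligned}
\mathrm{KL}(\nu'\,\|\,\nu)&\ge-\mathbb E_{\nu'}\log\nu(L_{a(y)})-O(\delta)\\
&\ge\lambda\,\mathbb E_{\nu'}\log\frac{r_j\,\psi'(y)}{r'\,\psi(y)}-\log\frac{|Q|}{|Q\cap P^*|}-O(\delta).
\end{aligned}
$$

Now average over $C$ and $C'$. The clusters of one level are disjoint, so $\mathbb E[\,|Q_i|/|Q_i\cap P^*|\,]\le|P|/|P^*|=O(1)$. By Jensen's inequality, the corresponding term is absorbed into $O(\delta)$. Thus

$$I(y;C_{i+1}\mid C_i)\ge\lambda_i\big(\xi_i-\xi_{i+1}+\rho_j-\rho_{\min\{i+1,j\}}\big)-O(\delta).\tag{3}$$

*Summing over the levels.* Since $y\in\Gamma(P)$, and each $C_{i+1}$ determines $C_i$, the chain rule gives

$$\log t\ge H(y\mid C_1)=H(y\mid J)+\sum_{i=1}^jI(y;C_{i+1}\mid C_i).$$

By (P2), $H(y\mid J)\ge\rho_j-\delta$. Substituting (3) and summing by parts yields

$$\log t\ge\rho_j+\sum_{i\le j}(\lambda_i-\lambda_{i-1})\xi_i+\sum_{i<j}\lambda_i(\rho_j-\rho_{i+1})-O(\delta).$$

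By (P3), $\xi_i\ge p_i+\log\Delta-\rho_i$ for $i\le j$. Hence, for every $j$,

$$\log t\ge\sum_{i\le j}\Big[(\lambda_i-\lambda_{i-1})(p_i+\log\Delta)-\lambda_i\rho_i\Big]+(1+\Lambda_{j-1})\rho_j-O(\delta).\tag{4}$$

*Eliminating the widths.* Put $W_{m+1}=0$. Multiply (4) by $W_j-W_{j+1}$ and sum over $j$. These multipliers are nonnegative and sum to 1. The resulting coefficient of $\rho_i$ is

$$(1+\Lambda_{i-1})(W_i-W_{i+1})-\lambda_iW_i .$$

By Definition 1, it is zero for $i<m$ and nonnegative for $i=m$. Since $\rho_m\ge0$, we conclude that

$$\log t\ge\sum_iw_i(p_i+\log\Delta)-O(\delta).\tag{5}$$

Finally, (P1) gives $p_i\ge p_{i-1}-\lambda_i(x_{i-1}-x_i)-O(\delta)$. Here $p_0=\log|P|$ and $1=x_0\ge x_1\ge\dots\ge x_m\ge0$. Therefore

$$\sum_iw_ip_i\ge bp_0-\sum_i(x_{i-1}-x_i)\,\lambda_i\sum_{l\ge i}w_l-O(\delta)\ge bp_0-\gamma-O(\delta).$$

Together with (5), this gives $\log t\ge b\log s-\gamma-O(\delta)=\log t+b\varepsilon/2-O(\delta)$. This is a contradiction for small $\delta$. □

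**Lemma 4.** *For every $(b,\gamma)$-schedule of length $m$ and every $\varepsilon>0$, there is a constant $D$ with the following property. If $|\Gamma(P)|\le t$ and $1\le t\le n$, then*

$$\mathrm{price}_m(P,\varnothing)=O\big(n^\varepsilon(tn^\gamma)^{1/b}\big).$$

**Proof.** The lists $\Gamma(u)$ belong to $\mathcal F_1$, so the price is at most $nt$. This settles the case of bounded $n$.

For large $n$, Lemma 3 shows that the union $P'$ of the closed clusters contains a constant fraction of $P$. The sets $\hat Q$ of one level are disjoint. By Lemma 2, each level therefore adds at most $(1/\delta+1)\Delta|P|=O(s)$ exposures in total. Restricting the tree to $P'$ gives partitions and lists as in Definition 2, where a closed cluster keeps its list at all remaining levels. Hence $\mathrm{price}_m(P',\varnothing)=O(s)$.

Repeat the construction on $P\setminus P'$, with the same $t$. After $O(\ln n)$ repetitions no node remains. Subadditivity gives the bound $O(s\ln n)$. □

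## 5. The *NL* algorithm for limiting exposures

This section presents *NL* (Nested Lists), which turns the price bound into a seed-set. Its input includes a monotone submodular function $f$ with $f(\varnothing)=0$ and values in $[1,n]$ on nonempty sets. It uses a truncation $\bar f$ of $f$ and a charge $\mu>0$ per seed. Define

$$\mathrm{cost}_R(S)=\mu|S|+|\Gamma(S)\setminus R| .$$

```
Procedure: Extend(ℓ, R, B)
1  if ℓ = 0 then 𝒞 ← { {u} : Γ(u) ⊆ R }
2  else
3      𝒞 ← ∅
4      for each list R' ⊇ R in F_D do
5          S ← ∅
6          while (A ← Extend(ℓ−1, R', B ∪ S)) ≠ ∅ do
7              S ← S ∪ A;  add S to 𝒞
8  return the S ∈ 𝒞 with f̄(S|B) > 0 that maximizes f̄(S|B)/cost_R(S),
          or ∅ if there is none

Algorithm: NL (Nested Lists)
Input: function f, exposure sets Γ, budget k
Output: a collection of seed-sets of size at most k
1  Build F_D
2  for all powers of two T ∈ [1, n] and C ∈ [1, 2|Γ(𝒩)|+1] do
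3      f̄ ← min{f, T};  μ ← C/k;  S ← ∅
4      while f̄(S) < T/2 and (A ← Extend(m, ∅, S)) ≠ ∅ do S ← S ∪ A
5      Split S into ⌈|S|/k⌉ sets of at most k nodes, and output them
```

**Lemma 5.** *If $\bar f(Q\mid B)>0$ and $\mathrm{price}_\ell(Q,R)<\infty$, then Extend$(\ell,R,B)$ returns a set $S$ with*

$$\frac{\bar f(S\mid B)}{\mathrm{cost}_R(S)}\ge2^{-\ell}\,\frac{\bar f(Q\mid B)}{\mu|Q|+\mathrm{price}_\ell(Q,R)} .$$

**Proof.** We use induction on $\ell$. For $\ell=0$, subadditivity gives a node $u\in Q$ with $\bar f(\{u\}\mid B)\ge\bar f(Q\mid B)/|Q|$, and its cost is $\mu$.

For $\ell\ge1$, take an optimal partition in Definition 2. For a part $Q'$ with list $R'$, write

$$F=\bar f(Q'\mid B),\qquad K=\mu|Q'|+\mathrm{price}_{\ell-1}(Q',R').$$

By subadditivity, some part satisfies

$$\frac F{|R'\setminus R|+K}\ge\frac{\bar f(Q\mid B)}{\mu|Q|+\mathrm{price}_\ell(Q,R)} .$$

Consider the loop for this $R'$. While $\bar f(S\mid B)<F/2$, we have $\bar f(Q'\mid B\cup S)>F/2$. By induction, the next set $A$ is nonempty and satisfies $\mathrm{cost}_{R'}(A)\le2^\ell K\bar f(A\mid B\cup S)/F$. Sum these inequalities up to the first time that $\bar f(S\mid B)\ge F/2$. At that time,

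$$\mathrm{cost}_R(S)\le|R'\setminus R|+2^\ell K\,\frac{\bar f(S\mid B)}F\le2^\ell\big(|R'\setminus R|+K\big)\frac{\bar f(S\mid B)}F .$$

This set belongs to $\mathcal C$, which proves the lemma. □

**Theorem 1.** *Fix a $(b,\gamma)$-schedule of length $m$ and $\varepsilon>0$. For a suitable constant $D$, NL runs in polynomial time, given evaluations of $f$, and has the following guarantee. For every nonempty $P$ with $|P|\le k$ and $|\Gamma(P)|\le t$, where $1\le t\le n$, some output set $S$ satisfies*

$$f(S)\ge2^{-m-4}f(P)\qquad\text{and}\qquad|\Gamma(S)|=O\big(n^\varepsilon(tn^\gamma)^{1/b}\big).$$

**Proof.** Each nonempty set returned by *Extend* contains a new node. Hence every while loop has at most $n$ iterations. The recursion has constant depth and $|\mathcal F_D|$ is polynomial, so the running time is polynomial.

Let $\pi=\mathrm{price}_m(P,\varnothing)$. Since $\Gamma(\mathcal N)\in\mathcal F_1$, we have $\pi\le|\Gamma(\mathcal N)|$. Consider the iteration with $f(P)/2<T\le f(P)$ and $\pi\le C\le2\max\{1,\pi\}$.

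While $\bar f(S)<T/2$, we have $\bar f(P\mid S)>T/2$ and $\mu|P|+\pi\le2C$. By Lemma 5, the next set $A$ has cost at most $2^{m+2}C\bar f(A\mid S)/T$. The gains sum to at most $T$. The loop therefore ends with $f(S)\ge T/2$ and $\mathrm{cost}_\varnothing(S)\le2^{m+2}C$.

It follows that $|\Gamma(S)|\le2^{m+2}C$ and $|S|\le2^{m+2}k$. By subadditivity, one of the at most $2^{m+2}$ pieces of $S$ has value at least $T/2^{m+3}$. Lemma 4 bounds $C$. □

## 6. The *NLS* algorithm for maximizing *ASR*

*NLS* works in three phases.

*Phase I (estimates and baselines).* Compute $\hat\sigma_{\mathcal N}$ and $\hat\sigma_{\mathcal V}$. Take as candidates the empty set, all singletons, and the two outputs of *Greedy* in Lemma 1.

*Phase II (exposures).* For each power of two $M\in[1,n|\mathcal V|/c]$, draw $M$ independent exposures. Each consists of a fresh live graph and a uniformly random vulnerable node. Let $\Gamma(u)$ contain the exposures in whose live graph $u$ reaches the chosen node. Run *NL* with $f=\hat\sigma_{\mathcal N}$, and add its outputs to the candidates. If $G$ is deterministic, also run *NL* with $\Gamma(u)$ equal to the set of vulnerable nodes reachable from $u$.

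*Phase III (selection).* Return the candidate with the largest estimated *ASR*.

**Theorem 2.** *Fix a $(b,\gamma)$-schedule and $\varepsilon>0$. NLS runs in time polynomial in the input size and $1/c$, and has ratio*

$$O\left(\min\left\{\frac{|\mathcal V|+c}{\sigma_{\mathcal V}(S^*)+c},\ \ k,\ \ n^{\gamma+\varepsilon}k^{1-b}\right\}\right).$$

*On deterministic networks with $\mathcal V\ne\varnothing$, it also has ratio $O(n^{\gamma+\varepsilon}|\mathcal V|^{1-b})$.*

**Proof.** The running time follows from Theorem 1. Assume that the estimates are accurate. Then Phase III loses only a constant factor, and Lemma 1 gives the first two terms.

These terms imply the third if $c\ge|\mathcal V|$, if $k^b\le n^\gamma$, if $S^*=\varnothing$, or if $n$ is bounded. Assume that none of these holds, and put

$$t=\lceil8k^bn^{-\gamma}\rceil,\qquad B^*=\sigma_{\mathcal V}(S^*)+c .$$

Then $8\le t\le n$ and $c\le B^*\le2|\mathcal V|$. Hence one of the values of $M$ in Phase II satisfies

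$$t/8<MB^*/|\mathcal V|\le t/4 .$$

For this $M$ and any fixed $S$, the variable $|\Gamma(S)|$ is binomial with mean $M\sigma_{\mathcal V}(S)/|\mathcal V|$. By Markov's inequality, $|\Gamma(S^*)|\le t$ with probability at least $3/4$. There are at most $n^k$ nonempty seed-sets. By the Chernoff bound, with probability at least $1-n^{-2k}$ all of them satisfy

$$M\sigma_{\mathcal V}(S)/|\mathcal V|\le2|\Gamma(S)|+24k\ln n.\tag{6}$$

These two events and accuracy hold together with probability at least $2/3$.

Apply Theorem 1 with $P=S^*$. Since $(tn^\gamma)^{1/b}=O(k)$, some candidate $S$ has $\sigma_{\mathcal N}(S)=\Omega(\sigma_{\mathcal N}(S^*))$ and $|\Gamma(S)|=O(n^\varepsilon k)$. By (6),

$$\sigma_{\mathcal V}(S)+c=O\big(n^\varepsilon k\,|\mathcal V|/M\big)+c=O(n^\varepsilon k/t)\,B^*=O\big(n^{\gamma+\varepsilon}k^{1-b}\big)\,B^* .$$

This proves the third term.

Now let $G$ be deterministic, and let $t=\sigma_{\mathcal V}(S^*)$, which is an integer. If $t=0$, use Lemma 1(3). If $t>n$, then $|\mathcal V|>k$, and the bound just proved suffices. Otherwise, Theorem 1 gives a candidate $S$ with $\sigma_{\mathcal N}(S)=\Omega(\sigma_{\mathcal N}(S^*))$ and

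$$\sigma_{\mathcal V}(S)\le\min\Big\{|\mathcal V|,\ O\big(n^\varepsilon(tn^\gamma)^{1/b}\big)\Big\}=O\big(|\mathcal V|^{1-b}n^{\gamma+\varepsilon}\,t\big).$$

The last step uses $\min\{x,z\}\le x^{1-b}z^b$. □

## 7. Choosing the schedule

For $k\le n^\kappa$, Theorem 2 gives the exponent $\kappa(1-b)+\gamma+\varepsilon$. To approach $\kappa-\kappa^2$, we need $b$ close to $2\kappa$ and $\gamma$ close to $\kappa^2$. We achieve this by placing many thresholds near $\kappa$ and few elsewhere.

**Lemma 6.** *There are absolute constants $K,\theta_0>0$ such that a $\big(2\theta-K\theta^2\ln(1/\theta),\ \theta^2\big)$-schedule exists for every $0<\theta\le\theta_0$.*

**Proof.** Let $z=K\theta\ln(1/\theta)$ and $b=\theta(2-z)$. We choose $K$ below, and then $\theta_0\le1/4$ so that $\theta\le z\le1$. Define

$$d_0=-1,\qquad g_i=(d_{i-1}^2+z)/16,\qquad d_i=d_{i-1}+g_i .$$

Stop at the first index $M$ with $d_M\ge2$. Then $g_i\le5/16$ and $d_M<3$. Put $\lambda_i=\theta(1+d_i)\le4\theta$.

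For $v\in[d_{i-1},d_i]$, we have $v^2+z\le2d_{i-1}^2+2g_i^2+z\le48g_i$. Also $|d_{i-1}|\le4\sqrt{g_i}$. Hence

$$\int_{d_{i-1}}^{d_i}\frac{dv}{v^2+z}\ge\frac1{48},\qquad\int_{d_{i-1}}^{d_i}\frac{dv}{\sqrt{v^2+z}}\ge\frac{|d_{i-1}|}{28}.$$

Summing over $i$ gives $M=O(z^{-1/2})$ and $\sum_{i<M}|d_i|=O(\ln(1/\theta))$, with absolute constants.

Let $E_i=\sum_{l\le i}(1-W_l)g_l$, so that $w_1+\dots+w_i=\theta(1+d_i-E_i)$. Since $1-W_l\le\Lambda_{l-1}\le4\theta(l-1)$,

$$E_i\le4\theta\sum_{1\le l<i}(d_i-d_l)=O\Big(\frac{\theta|d_i|}{\sqrt z}+\theta\ln\frac1\theta\Big)\le\frac{d_i^2+z}{10}.$$

The last inequality holds for a sufficiently large $K$, because $|d_i|\sqrt z\le d_i^2+z$.

Next, $16g_i\le2d_i^2+2g_i^2+z$ implies $g_i\le(2d_i^2+z)/15$. Using $E_{i-1}\le E_i$, we obtain

$$g_i+E_{i-1}\le z+\frac{d_i^2}4\le z+\frac{d_i^2}{1+d_i}.$$

Consequently,

$$b-\sum_{l<i}w_l=\theta\,(1-z-d_i+g_i+E_{i-1})\le\frac\theta{1+d_i}=\frac{\theta^2}{\lambda_i}.\tag{7}$$

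Finally, $E_M\le1$, so $\sum_{l\le M}w_l\ge2\theta>b$. Let $m$ be the first index with $\sum_{l\le m}w_l\ge b$, and lower $\lambda_m$ until equality holds. This does not change $W_1,\dots,W_m$. By (7), the result is a $(b,\theta^2)$-schedule. □

**Corollary 1.** *Fix $\kappa\in(0,1]$ and $\varepsilon>0$. Suppose that $k\le n^\kappa$, or that $G$ is deterministic and $|\mathcal V|\le n^\kappa$. Then NLS achieves ratio $O(n^{\kappa-\kappa^2/4+\varepsilon})$. If $\kappa\le\theta_0$, it achieves ratio $O(n^{\kappa-\kappa^2+(K+1)\kappa^3\ln(1/\kappa)})$.*

**Proof.** For the first bound, apply Theorem 2 with the single threshold $\kappa/2$. For the second, use Lemma 6 with $\theta=\kappa$, and apply Theorem 2 with $\varepsilon=\kappa^3\ln(1/\kappa)$. □

**Corollary 2.** *Fix $0<\tau\le\theta_0^2$. Let $G$ be deterministic with $\sigma_{\mathcal V}(S^*)\le n^\tau$ and $S^*\ne\varnothing$. Then some output $S$ of NL satisfies $\sigma_{\mathcal N}(S)=\Omega(\sigma_{\mathcal N}(S^*))$ and $\sigma_{\mathcal V}(S)=O(n^{\sqrt\tau+O(\tau\ln(1/\tau))})$.*

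**Proof.** Apply Theorem 1 with $f=\sigma_{\mathcal N}$, $t=n^\tau$, $\varepsilon=\tau\ln(1/\tau)$, and the schedule of Lemma 6 for $\theta=\sqrt\tau$. Then $(\tau+\gamma)/b=\sqrt\tau+O(\tau\ln(1/\tau))$. □

Schedules for specific budgets can be generated directly. Given $b$ and $\gamma$, set

$$\lambda_i=\min\{1,\ \gamma/(b-w_1-\dots-w_{i-1})\}$$

until the sum of the $w_i$ reaches $b$, and then lower the last threshold to obtain equality. For each pair in Table 1, the thresholds increase and the process ends after $m$ steps.

**Table 1.** Exponents of $n$ in the approximation ratio for $k\le n^\kappa$, omitting $\varepsilon$.

| $\kappa$ | $b$ | $\gamma$ | $m$ | Single seed | *NLS* | Conditional lower bound |
|---|---|---|---|---|---|---|
| 1/10 | 0.165 | 0.008 | 9 | 0.1 | 0.0915 | 0.09 |
| 1/4 | 0.35 | 0.04 | 7 | 0.25 | 0.2025 | 0.1875 |
| 1/3 | 0.45 | 0.07 | 6 | 1/3 | 0.2534 | 2/9 |
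| 2/5 | 0.525 | 0.1 | 6 | 0.4 | 0.29 | 0.24 |

## 8. Conditional lower bounds

We use the following conjecture of Chlamtáč, Dinitz and Makarychev [7, Conjecture 1.5]. The reduction adapts their lower bound for Minimum $k$-Union.

**Conjecture 1** (Hypergraph Dense versus Random). *Fix an integer $r$ and constants $0<\beta<\alpha<r-1$, and let $t^{1+\beta}\le U^{(1+\alpha)/2}$. No randomized polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $U$ vertices.*

- *Random: each hyperedge is present independently with probability $U^{\alpha-(r-1)}$.*
- *Dense: the hypergraph is arbitrary, and its densest subhypergraph on $t$ vertices has average degree $t^\beta$.*

**Theorem 3.** *Assume Conjecture 1, and fix $\kappa\in(0,1/2]$ and $\varepsilon>0$. Consider instances with $c=1$ and $k,|\mathcal V|\le n^\kappa$.*

1. *No polynomial-time algorithm has ratio $O(n^{\kappa-\kappa^2-\varepsilon})$, even on deterministic networks.*
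2. *No polynomial-time algorithm has ratio $O(|\mathcal V|^{1-\varepsilon})$ on networks with arbitrary edge probabilities.*

**Proof.** For a small constant $\zeta>0$, put

$$\alpha=1/\kappa-1+\zeta,\qquad\beta=1/\kappa-1-\zeta,\qquad t=\lfloor U^{1/(1+\beta)}\rfloor,\qquad r\ge(\alpha+3)/\zeta .$$

The condition of the conjecture holds, since $t^{1+\beta}\le U$ and $\alpha>1$. We may assume that the number of hyperedges is within a factor 2 of its expectation $\Theta(U^{1+\alpha})$ in the random case. Otherwise, we answer "dense".

In the dense case, some $\Omega(U)$ hyperedges cover at most $t$ vertices. In the random case, let $1\le v\le U^{1-\zeta}$. The probability that some $v$ vertices contain at least $v$ hyperedges is at most

$$U^v\big(e\,U^{1+\alpha}(v/U)^r\big)^v\le(e/U)^v .$$

Thus, with high probability, any $h\le U$ hyperedges cover at least $hU^{-\zeta}$ vertices.

For (1), let $\mathcal N$ be the set of hyperedges and $\mathcal V$ the set of vertices. Join each hyperedge to its vertices with probability 1, and let $k=U$. Then $k=|\mathcal V|\le n^\kappa$ for large $U$. The optimum is $\Omega(U/t)$ in the dense case and at most $U^\zeta$ in the random case. The gap is $\Omega(U^{1-\zeta}/t)\geq n^{\kappa-\kappa^2-O(\zeta)}$.

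For (2), make the vertices non-vulnerable as well, and add $\lceil U/t\rceil$ vulnerable nodes. Join every vertex to one fixed vulnerable node with probability $1/U$, and join that node to all other vulnerable nodes with probability 1. A seed-set that activates $v\ge1$ vertices has vulnerable spread $|\mathcal V|(1-(1-1/U)^v)$, which lies in $[v/(2t),\,2v/t]$.

The optimum is therefore $\Omega(U)$ in the dense case. In the random case, the non-vulnerable spread of such a seed-set is at most $2vU^\zeta$, so the optimum is at most $4tU^\zeta$. Since $\beta\ge1/2$, we have $|\mathcal V|\ge U^{1/3}$. The gap is thus $\Omega(|\mathcal V|^{1-3\zeta})$.

In both networks, *ASR* can be evaluated exactly in polynomial time. For small $\zeta$, repeated runs of an algorithm with the stated ratio would distinguish the two cases. □

## 9. Related work

*ASR*-MAX and the guarantee (1) are due to Chen et al. [1]. Parts (2) and (3) of Lemma 1 correspond to their baselines *RB*′ and *RB*. Sigalas et al. [11] study domination and coverage problems with vulnerable vertices and relate them to Red-Blue Set Cover.

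Bai et al. [4] give an $O(\sqrt n\ln n)$-approximation for the unconstrained ratio of two monotone submodular functions in the value oracle model. Svitkina and Fleischer [10] show that an $\Omega(\sqrt{n/\ln n})$ loss is unavoidable in that model for submodular minimization with a cardinality lower bound. *NLS* accesses the vulnerable spread through sampled exposures rather than through a value oracle. This sampling is the reverse-reachability idea of Borgs et al. [9].

The closest works to ours are [7] and [6]. Chlamtáč, Dinitz and Makarychev [7] study Minimum $k$-Union within the log-density framework of Bhaskara et al. [8]. The exponent $\kappa(1-\kappa)$ and the hard instances of Section 8 come from their work. Their problem corresponds to the numerator $f(S)=|S|$, for which all seeds are equally valuable. A spread function does not have this property, because many seeds may influence the same users.

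Chlamtáč, Makarychev and Vakilian [6] give an $\tilde O(n^{1/3})$-approximation for Red-Blue Set Cover [5] and its partial version, where $n$ is the number of sets. They handle a coverage numerator but have no seed budget, and their ratio does not improve when $k$ or $|\mathcal V|$ is small. From their work we take the ideas of paying for high-degree elements in advance and of grouping sets by the number of remaining elements. Our operations (F1)–(F4) play the role of the neighborhood and intersection steps in [7,8], and Step 1 of Section 4.2 is a standard density-increment argument. What we add is the hierarchy of stable containers and the entropy inequalities (4), whose weighted sum handles seeds with arbitrarily many exposures.

## 10. Concluding remarks

We gave an algorithm for *ASR*-MAX that retains the guarantee of [1] up to a constant factor and beats the ratio $k$ by a polynomial factor when $k=n^\kappa$ for fixed $\kappa>0$. For small $\kappa$, its exponent is within $O(\kappa^3\ln(1/\kappa))$ of the best possible under the Hypergraph Dense versus Random conjecture. On deterministic networks, the same holds with $|\mathcal V|$ in place of $k$.

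Two questions remain open. The first is whether the exponent $\kappa-\kappa^2$ can be attained exactly. In our analysis, the remaining loss comes from the weights $W_i<1$ needed to cancel the widths. The second is whether a comparable ratio can be obtained with a running time suitable for large networks.
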